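# Shared Tiles: Exact Inference for Long Convolution Sequence Models in Optimal $O(L\log L)$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Long convolution sequence models (LCSMs) are trained with fast Fourier transforms, but during generation each input is revealed only after the previous output. Flash Inference handles this in $O(L\log^2L)$ operations per channel for $L$ tokens, and the best published bound for the underlying problem is $L\log L\cdot e^{O(\sqrt{\log\log L})}$. We give an exact algorithm that uses $O(L\log L)$ arithmetic operations for arbitrary filters, including data-dependent ones, and we show that this is optimal. It keeps the tiling and the across-layer parallelism of Flash Inference, but lets tiles of different sizes share their transforms. The main tool is an encoding of convolution that can be built one digit of the position at a time and whose redundancy does not grow with the number of digits. The optimal bound calls the recent $O(n\log^{1-\delta}n)$ Fourier transform as a subroutine. With the ordinary FFT, the same algorithm uses $O(L\log L\,(\log\log L)^{10})$ operations.

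## 1 Introduction

LCSMs such as Hyena (Poli et al., 2023) replace attention by a convolution whose filter is as long as the sequence. A forward pass on a known sequence then costs a few Fourier transforms. Generation is harder, because the sequence being convolved is produced by the model itself.

Oncescu, Purandare, Idreos and Kakade (2024) address this with Flash Inference. They partition the contributions of inputs to later outputs into square tiles and evaluate each tile with a black box. If a tile of side $U$ costs $\mathcal T(U,U)$, their main theorem generates $L=2^P$ tokens at a cost per layer of

$$\sum_{q=0}^{P-1}2^{P-1-q}\,\mathcal T(2^q,2^q).\tag{1}$$

For convolutions this is $O(L\log^2L)$ per channel. Every input is transformed from scratch for each of the $P$ tile sizes, so (1) could reach $O(L\log L)$ only through a linear-time convolution algorithm.

In this work we make the tile sizes cooperate, so that on average a position costs $O(1)$ operations per tile size. Our contributions are:

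- An **exact $O(L\log L)$ inference algorithm** for LCSMs. It assumes nothing about the filter, and the bound includes all preprocessing of the filter.
- A generalization of (1) to mixers whose tiles share intermediate results, with the same parallelism across layers (Theorem 5).
- A matching lower bound of $\frac14L\log_2L$ operations, by the information-transfer method (Theorem 6).
- The same upper bound for data-dependent filters. Equivalently, relaxed multiplication of real or complex power series to order $L$ has arithmetic complexity $\Theta(L\log L)$ (Corollary 7).

These are results about operation counts in exact arithmetic. The constants are very large, and we claim neither numerical stability nor a practical speedup.

## 2 Setting and Related Work

### 2.1 Notations and Definitions

We use the setting of Oncescu et al. (2024), with positions numbered $0,\dots,L-1$, where $L=2^P$ and $P\ge2$. A model has $M$ layers of width $D$ and activations $a^\ell_t=\mathrm{block}^\ell(\mathrm{mixer}^\ell(a^{\ell-1})_t)$. The next input $a^0_{t+1}$ is sampled from $a^M_t$.

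Time complexity is the number of arithmetic operations. Constants that depend only on $L$, such as roots of unity, are part of the program. We compute over $\mathbb C$, where one operation costs $O(1)$ real operations. We write $\mu_n$ for the complex $n$-th roots of unity and $[\eta^j]$ for extraction of a coefficient. If $e$ is a nilpotent element of a commutative $\mathbb C$-algebra, then $(1+e)^\alpha$ means $\exp(\alpha\log(1+e))$. Both series are finite, and the usual rules for exponents hold.

An *aligned interval* of length $n$, a power of two, has the form $[jn,(j+1)n)$. A *tile* of side $U$ is the pair $(I,J)$ of left and right halves of an aligned interval of length $2U$ in $[0,L)$. For any positions $s<t$, exactly one tile has $s\in I$ and $t\in J$.

### 2.2 Long Convolution Sequence Models

#### 2.2.1 The Inference Problem

In each layer and channel, an LCSM has a filter $\rho$ and computes

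$$z_t=\sum_{s=0}^{t}y_s\,\rho_{t-s},\tag{2}$$

where $y_{t+1}$ is revealed only after $z_t$ has been returned. A tile $(I,J)$ of side $U$ contributes $C_U\,y_I$ to $z_J$, where

$$C_U=(\rho_{U+j-i})_{0\le j,i<U}.$$

Until Appendix A, the filter is known in advance.

We use one external result.

**Fact** (OpenAI, 2026). *For $\delta=10^{-13}$, the discrete Fourier transform (DFT) of every length $n\ge2$ can be computed exactly with $O(n(\log n)^{1-\delta})$ complex additions, subtractions and multiplications by input-independent scalars.*

Yao and Liu (2026) obtain $\delta>0.003$. Any $\delta>0$ suffices here. We carry $\delta$ through the analysis, so that $\delta=0$ describes the algorithm with the ordinary FFT.

#### 2.2.2 Previous Work on Efficient Inference

Oncescu et al. (2024) and Agarwal et al. (2024) solve (2) in $O(L\log^2L)$ operations. Massaroli et al. (2023) instead approximate the filter by a small recurrence.

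In computer algebra, (2) is known as online or relaxed multiplication (Fischer and Stockmeyer, 1974; van der Hoeven, 2002). The best published bounds we know have the form $L\log L\cdot e^{O(\sqrt{\log\log L})}$ and are due to van der Hoeven (2007, 2014). We take from that work the idea of using one block transform for many scales. There, zero padding doubles the data at each level of a recursion of unbounded depth, a loss that the faster DFT does not remove.

To avoid this loss we deform the relations between digits, following the homotopy method of Bostan, Chowdhury, van der Hoeven and Schost (2011). Applied to univariate multiplication, their method has an overhead at least proportional to the number of digits. Our change of variable by binomial series is related to the one Harvey (2017) uses for truncated products. What we add is to store the data in the coefficients of the deformation parameter, and to deform each digit with a different power of that parameter. This makes the overhead constant while still allowing the digits to be processed one at a time.

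## 3 Optimal LCSM Inference

### 3.1 The Proposed Algorithm

Write a position in mixed radix with $h$ digits, digit $h$ being the least significant. A multidimensional DFT can be computed one digit at a time, and the transforms along the low digits serve every larger block size. The obstacle is carrying. If the variable $x_i$ represents digit $i$, with radix $m_i$, then convolution requires $x_i^{m_i}=x_{i-1}$, whereas the multidimensional DFT imposes $x_i^{m_i}=1$. We connect the two by the relations

$$x_i^{m_i}=\frac{x_{i-1}+\eta^{d_i}}{1+\eta^{d_i}},\qquad x_0=1,\tag{3}$$

which carry at $\eta=0$ and do not carry at $\eta=\infty$.

The quantity we need is a rational function of $\eta$, so its expansion at $\infty$ determines its expansion at $0$. Digit $i$ adds $O(d_i)$ to the degree of this function. We keep $\sum d_i<W$ and pack $W/2$ inputs into each series in $\eta$, so the overhead per input is constant.

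#### 3.1.1 Encoding one tile

Let $h=\lceil\log_2P\rceil$. For $i\ge0$, let $w_i$ be the least power of two that is at least $(i+1)^2$. Set

$$W=w_h,\qquad B=W/2,\qquad d_i=W/w_i\quad(0\le i\le h).$$

Then $d_i$ divides $d_{i-1}$, and $\sum_{i=1}^hd_i<W$. We work in the rings

$$\Delta=\mathbb C[\eta]/(\eta^W),\qquad \Pi=\mathbb C[\varepsilon]/(\varepsilon^{9W}),\qquad \mathcal R=\mathbb C[\eta,\varepsilon]/(\eta^W,\varepsilon^{9W}),$$

and view the first two as subrings of the third. Put

$$u_i(x)=\frac{1+\eta^{d_i}}{1+\eta^{d_i}/x}\in\Delta[1/x],\qquad v_i(x)=\frac{1+\varepsilon^{d_i}x}{1+\varepsilon^{d_i}}\in\Pi[x].$$

Each is $1$ plus a nilpotent element.

A *shape* is a tuple $m=(m_1,\dots,m_h)$ of powers of two with $m_i\ge w_{i+1}$. Write $N_i=m_{i+1}\cdots m_h$, so that $N_h=1$, and let $N=N_0$. We use digit vectors $k$ with $m_i\le k_i<2m_i$, and define

$$t(k)=\sum_{i=1}^hk_iN_i,\qquad \alpha_{h+1}=0,\qquad \alpha_i=\alpha_i(k)=\frac{k_i+\alpha_{i+1}}{m_i}.$$

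As $k$ runs in lexicographic order, $t(k)$ runs through $t_0,\dots,t_0+N-1$, where $t_0=t(m)$. For $f=(f_0,\dots,f_{N-1})\in\Delta^N$ we write $f_k$ for $f_{t(k)-t_0}$. The encoding of $f$ has three ingredients.

*The lift.* With $x_0=1$, let

$$F(x_1,\dots,x_h)=\sum_kf_k\prod_{i=1}^hx_i^{k_i}\,u_i(x_{i-1})^{\alpha_i(k)}.\tag{4}$$

Every power of $u_{i+1}(x_i)$ has degree less than $w_{i+1}\le k_i$ in $1/x_i$. So $F$ is a polynomial over $\Delta$, of degree less than $2m_i$ in $x_i$. This is the reason for starting the digits at $m_i$.

*The points.* For $\omega\in\mu_{m_1}\times\dots\times\mu_{m_h}$, define $\xi(\omega)\in\Pi^h$ by

$$\xi_0=1,\qquad \xi_i=\omega_i\,v_i(\xi_{i-1})^{1/m_i}.\tag{5}$$

*The functionals.* For $\zeta\in\mu_{27W}$, define the $\mathbb C$-linear map $\beta_\zeta:\mathcal R\to\mathbb C$ on the basis $\eta^r\varepsilon^s$, with $0\le r<W$ and $0\le s<9W$, by

$$\beta_\zeta(\eta^r\varepsilon^s)=\begin{cases}\zeta^{W-1-r+s}&\text{if }W-1-r+s<9W,\\0&\text{otherwise.}\end{cases}$$

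The encoding is

$$\mathrm{Enc}_m(f)=\big(\beta_\zeta(F(\xi(\omega)))\big)_{\zeta,\omega}\in\mathbb C^{27WN}.$$

It is $27$ times as long as $f$, whatever $h$ is. Like the DFT, it turns cyclic convolution into a pointwise product.

**Lemma 1.** *There are constants $\gamma_\zeta$, depending only on $h$ and $\zeta$, such that for every shape and all $f,f',f''\in\Delta^N$,*

$$[\eta^{W-1}]\sum_{t+t'+t''+3t_0\equiv0\ (\mathrm{mod}\ N)}f_tf'_{t'}f''_{t''}=\frac1N\sum_{\zeta,\omega}\gamma_\zeta\,\mathrm{Enc}_m(f)_{\zeta,\omega}\,\mathrm{Enc}_m(f')_{\zeta,\omega}\,\mathrm{Enc}_m(f'')_{\zeta,\omega}.$$

The proof is in Appendix B.1. To apply the lemma to a tile, let $U=BN/2$. For $y\in\mathbb C^U$, define $\mathrm{pack}(y)\in\Delta^N$ by

$$\mathrm{pack}(y)_t=\sum_{r=0}^{B-1}y_{Bt+r}\,\eta^r\quad\text{for }t<N/2,$$

with all other entries zero. Let $E_m=\mathrm{Enc}_m\circ\mathrm{pack}$, a linear map $\mathbb C^U\to\mathbb C^{108U}$. Let $\mathrm{Rev}$ reverse the order of coordinates.

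**Corollary 2.** *We have $C_U=\mathrm{Rev}\,E_m^\top\,\mathrm{diag}(\lambda_m)\,E_m$, where $\lambda_m$ is computed from $\rho$ by one application of $\mathrm{Enc}_m$ and $O(U)$ further operations.*

*Proof.* Put $\rho_j=0$ for $j<0$, and define

$$f''_{(-n-3t_0)\bmod N}=\sum_{s=0}^{W-1}\rho_{2U-1-Bn-s}\,\eta^{W-1-s}\qquad(0\le n<N).$$

Apply Lemma 1 with $f=\mathrm{pack}(y)$ and $f'=\mathrm{pack}(y')$. Since $t+t'<N$ and $r+r'<W$, the product $y_{Bt+r}\,y'_{Bt'+r'}$ is paired only with $n=t+t'$ and $s=r+r'$. The left side is therefore

$$\sum_{i,j}y_i\,y'_j\,\rho_{2U-1-i-j}=y'^\top\mathrm{Rev}\,C_U\,y.$$

The right side is $y'^\top E_m^\top\mathrm{diag}(\lambda_m)E_m\,y$ for $(\lambda_m)_{\zeta,\omega}=\gamma_\zeta\,\mathrm{Enc}_m(f'')_{\zeta,\omega}/N$. ∎

#### 3.1.2 Sharing the encoding across tile sizes

The encoding can be built from the least significant digit upward. The cost per input of processing digit $i$ depends on $i$ and $m_i$, but not on $h$.

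**Lemma 3.** *Fix $h$. For $0\le i\le h$ there is a $\mathbb C$-linear map $\mathrm{Sum}_i$ on $\Delta^{N_i}$, with $O(WN_i(i+1)^9)$ complex outputs, that depends on the shape only through $m_{i+1},\dots,m_h$. These maps satisfy:*

1. *$\mathrm{Sum}_0=\mathrm{Enc}_m$.*
2. *$\mathrm{Sum}_h$ and its transpose cost $O(W^4)$ operations.*
3. *Let $1\le i\le h$, and cut $f\in\Delta^{N_{i-1}}$ into $m_i$ consecutive blocks. Then $\mathrm{Sum}_{i-1}(f)$ is obtained from the values of $\mathrm{Sum}_i$ on these blocks by a linear map $A_i$ that depends only on $m_i,\dots,m_h$. Both $A_i$ and $A_i^\top$ cost*
$$O\Big(WN_{i-1}\big(i^{18}+i^9(\log m_i)^{1-\delta}\big)\Big)$$
*operations. Besides DFTs, they use a table of $O(m_i\,i^{18})$ constants.*

The proof is in Appendix B.2.

We now choose shapes that have many suffixes in common. For $p=\sum_{i=1}^hp_i2^{i-1}$ with $p_i\in\{0,1\}$, take

$$m_i=w_{i+1}\cdot2^{\,p_i2^{i-1}}.\tag{6}$$

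This shape handles tiles of side $2^{q_0+p}$, where $2^{q_0}=\frac W4\prod_{i=1}^hw_{i+1}$. In particular $q_0=O(h\log(h+1))$. We use these shapes for the sides $2^q$ with

$$q\in\mathcal S=\{q:\ q_0\le q<P-h\},$$

which is possible because $P\le2^h$. Every other tile is evaluated directly, with three DFTs of length $2^{q+1}$.

The suffixes $(m_{i+1},\dots,m_h)$ of the shapes in use form a tree, and we say that such a node has *level* $i$. The root is the empty suffix and the leaves are the shapes. If $\mathcal S$ is empty, so is the tree. By (6), there are at most $2^{h-i}$ nodes of level $i$.

A node $\nu$ of level $i\ge1$ has *length* $L_\nu=BN_i$. Its *summary* of an aligned interval of that length is $\mathrm{Sum}_i$ of the inputs in the interval, packed $B$ at a time. A leaf $m$ has length $BN/2$, and its summary is $E_m$ of the inputs. The nodes have the following procedures.

- $\mathrm{up}_\nu$ computes a summary from the parent's summaries of the subintervals. At level $i-1$ it is $A_i$, where at a leaf the last $m_1/2$ blocks are fixed to zero. At the root it applies $\mathrm{Sum}_h$ to $B$ packed inputs.
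- $\mathrm{down}_\nu$ applies $\mathrm{up}_\nu^\top$ and assigns the resulting blocks to the subintervals in reverse order. At the root the blocks are single positions.
- $\mathrm{mid}_\nu$, defined at a leaf $\nu=m$, multiplies coordinatewise by $\lambda_m$.

Reversing the blocks at every level reverses the whole interval. Hence the down maps from a leaf $m$ to the root compose to $\mathrm{Rev}\,E_m^\top$. By Corollary 2, going up, applying mid and coming back down evaluates the tile.

Algorithm 1 runs each up and down map at most once per aligned interval, however many leaves use it. The two passes resemble those of the fast multipole method (Greengard and Rokhlin, 1987). For an LCSM, $\mathrm{cont}(y,t,t)=y_t\odot\rho_0$, read is the identity, $\mathcal A$ is the direct tile evaluation, and all procedures act channel by channel.

**Algorithm 1: Inference with shared tiles**

```text
Each layer ℓ has accumulators b[t] and pend[ν, J], initially zero.
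 1  for t = 0, ..., L-1:
 2      for ℓ = 1, ..., M:
 3          b[t] += cont(a^(ℓ-1), t, t);   a^ℓ[t] = block^ℓ(read(b[t]))
 4      if t = L-1: stop
 5      a^0[t+1] = sampler(a^M[t])
 6      U = largest power of 2 dividing t+1;  I = (t-U, t];  J = (t, t+U]
 7      in parallel over ℓ = 1, ..., M:
 8          for each node ν with L_ν | t+1, parents first:
 9              compute summary[ν, (t-L_ν, t]] with up_ν
10          if some leaf ν has length U:  pend[ν, J] += mid_ν(summary[ν, I])
11          else:                         b[J] += 𝒜(a^(ℓ-1), I, J)
12          for each node ν with L_ν | t+1, children first:
13              apply down_ν to pend[ν, (t, t+L_ν]], and add the results
                to the parent's pend entries (at the root, to b)
```

Correctness of this schedule is proved in Theorem 5. For the cost, let $c_\nu L_\nu$ be the cost of one call to each procedure of $\nu$, including the additions to accumulators. Put

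$$\Lambda=\sum_{i=1}^hi^9\,2^{-\delta i}.$$

Thus $\Lambda=O(1)$ if $\delta>0$, and $\Lambda=O(h^{10})$ if $\delta=0$.

**Proposition 4.** *For one channel, $\sum_\nu c_\nu=O(P\Lambda)$. The directly evaluated tiles and the preparation of all the vectors $\lambda_m$ cost $O(LP\Lambda)$ in total.*

*Proof.* The root has $c_\nu=O(W^3)=O(h^6)=O(P)$. By (6), $\log m_i=O(2^i)$. A node of level $i-1$ has length $\Theta(WN_{i-1})$, so Lemma 3 gives $c_\nu=O(i^{18}+i^92^{(1-\delta)i})$. This also covers mid, which costs $O(1)$ per position. Since $2^h<2P$, the nodes other than the root contribute

$$\sum_{i=1}^h2^{h-i+1}\,O\big(i^{18}+i^92^{(1-\delta)i}\big)=O\Big(P\sum_{i=1}^h\big(i^{18}2^{-i}+i^92^{-\delta i}\big)\Big)=O(P\Lambda).$$

The direct tiles of side $2^q$ cost $O(L(q+1)^{1-\delta})$ together. Those with $q<q_0$ therefore cost $O(Lq_0^2)=O(LP)$. Those with $q\ge P-h$ cost $O(LhP^{1-\delta})=O(LP\cdot h2^{-\delta h})=O(LP\Lambda)$.

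Finally, computing $\lambda_m$ for side $U$ takes one pass from the root to the leaf $m$, at cost $O(UP\Lambda)$ by the same estimates. The sides sum to less than $L$. ∎

### 3.2 Across-layer Parallelization

Lines 8–13 read activations only at positions up to $t$. They write only their own layer's summaries and accumulators, and affect only later positions. All layers can therefore run them at once. As in Flash Inference, only line 3 is sequential across layers.

### 3.3 Memory Considerations

A node $\nu$ needs its parent's summaries, and creates pending values for its parent, only inside its current interval. Together with its table, this accounts for $O(h^{18}L_\nu)$ numbers. The nodes of one level have lengths that are distinct powers of two, each at most $L/2^h\le L/P$. The whole tree thus stores $O(h^{19}L/P)=O(L)$ numbers per channel. This is why the largest $h$ tile sizes are evaluated directly.

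Apart from the internal storage of the DFT routine, the memory is $O(MDL)$, the same order as the activations.

## 4 The Shared-Tile Framework

### 4.1 Architectural Properties

The first two properties are those of Oncescu et al. (2024).

**P.1 Contribution-based.** The mixer has the form
$$\mathrm{mixer}(y)_t=\mathrm{read}\big(\mathrm{agg}(\mathrm{cont}(y,0,t),\dots,\mathrm{cont}(y,t,t))\big),$$
where agg is an associative operation on a set $\mathcal X$.

**P.2 Query-independent.** The value $\mathrm{cont}(y,s,t)$ depends only on $y_0,\dots,y_s$.

As in their framework, $\mathcal A(y,I,J)$ returns the aggregated contribution of $I$ to each position of $J$, at cost $\mathcal T(|I|,|J|)$. Our additional property concerns a set $\mathcal S\subseteq\{0,\dots,P-1\}$.

**P.3 Shared summaries on $\mathcal S$.** The pair $(\mathcal X,\mathrm{agg})$ is a commutative monoid, written additively. There is a rooted tree whose nodes $\nu$ have power-of-two lengths $L_\nu$, increasing away from the root, with one leaf of length $2^q$ for each $q\in\mathcal S$. Each node has a commutative monoid $\mathcal X_\nu$ and the following procedures.

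- $\mathrm{up}_\nu$ computes a summary of an aligned interval of length $L_\nu$ from the parent's summaries of its subintervals. At the root it reads the inputs.
- $\mathrm{down}_\nu$ is an additive map that sends an element of $\mathcal X_\nu$ to one element of the parent's monoid per subinterval. At the root it gives one element of $\mathcal X$ per position.
- At a leaf, $\mathrm{mid}_\nu$ maps summaries to $\mathcal X_\nu$. For every tile $(I,J)$ of side $L_\nu$, applying it to the summary of $I$ and then applying the down maps through the root gives $\mathcal A(y,I,J)$.

As before, $c_\nu L_\nu$ bounds the cost of one call to each procedure of $\nu$, including the additions to accumulators.

### 4.2 Main Result

**Theorem 5.**

*(a) Under P.1–P.3, Algorithm 1 generates $L=2^P$ tokens exactly. Apart from $L$ calls to* cont, agg, read *and* block, *its cost per layer is at most*

$$L\sum_\nu c_\nu+\sum_{\substack{0\le q<P\\ q\notin\mathcal S}}2^{P-1-q}\,\mathcal T(2^q,2^q),\tag{7}$$

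*where $\mathcal T$ includes accumulating the result of a tile. At every token, this work can be done in parallel across layers.*

*(b) Every LCSM with $M$ layers and $D$ channels can generate $L$ tokens exactly with*

$$O(MD\,L\log L)$$

*mixer operations, including preprocessing of the filters, and with the same parallelism. With the ordinary FFT in place of the Fact, the bound is $O(MD\,L\log L\,(\log\log L)^{10})$.*

For $\mathcal S=\emptyset$, formula (7) is formula (1).

*Proof.* (a) Fix a layer. A summary is computed when its interval ends. By then the parent's summaries of all subintervals exist, because line 8 treats parents first. Lines 10–11 treat each tile $(I,J)$ exactly once, when $I$ ends. By P.2, its contribution is determined at that time.

The entry $\mathrm{pend}[\nu,J']$ is passed down just before $J'$ begins. Every addition to it comes either from line 10 of the same iteration or from an interval of a child that contains $J'$. Such an interval begins no later than $J'$, and in case of a tie line 12 treats the child first. So each entry is complete when it is passed down.

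The down maps are additive. Hence, just before line 3 is run for position $t$, the accumulator $b[t]$ equals the sum of $\mathcal A(y,I,J)_t$ over all tiles with $t\in J$. The intervals $I$ of these tiles partition $[0,t)$. Line 3 adds the one remaining contribution, so by P.1 the activation is correct.

Each procedure of $\nu$ is called at most $L/L_\nu$ times, and there are $2^{P-1-q}$ tiles of side $2^q$. This gives (7). Parallelism follows as in Section 3.2.

(b) Convolutions satisfy P.1 and P.2, and Section 3.1.2 establishes P.3. By Proposition 4, formula (7) and the preprocessing amount to $O(LP\Lambda)$ per channel. Both claims follow from the bounds on $\Lambda$. ∎

## 5 Optimality

The lower bound adapts to arithmetic programs the information-transfer method of Pătraşcu and Demaine (2006), which Clifford and Jalsenius (2011) applied to online convolution in the cell-probe model. An earlier argument of this kind is due to Paterson, Fischer and Meyer (1974).

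An *online program* is a fixed sequence of instructions over $\mathbb R$ or $\mathbb C$. Each instruction applies $+$, $-$, $\times$ or $\div$ to two operands, which are constants, inputs or earlier results. The instructions carry nondecreasing times, and the input $y_t$ has time $t$. An instruction may use only values whose time is at most its own, and $z_t$ must be available by time $t$. The constants may depend arbitrarily on $\rho$. On one channel, Algorithm 1 is such a program.

**Theorem 6.** *For the filter $\rho_t=1/(t+1)$, and for every filter outside a proper algebraic subset, an online program for (2) has at least $\frac14L\log_2L$ instructions.*

*Proof.* Suppose that $\rho_0\ne0$ and that every $C_U$ is nonsingular. This holds for $\rho_t=1/(t+1)$, since $C_U$ is then a Cauchy matrix. It therefore holds outside a proper algebraic subset.

For a tile $(I,J)$ of side $U$, let $V$ be the set of values with time in $I$ that are operands of instructions with time in $J$. Take gradients with respect to $y_I$ at an input where no division by zero occurs. Constants, values with time before $I$, and inputs with time in $J$ have gradient zero. By the chain rule and induction, every value with time in $J$ has its gradient in the span of the gradients of $V$.

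Since $\rho_0\neq0$, the output $z_t$ has time exactly $t$. The gradients of the outputs $z_J$ are the rows of $C_U$, so $|V|\ge U$.

Each use of an operand is counted for at most one tile, and an instruction has two operands. The number of instructions is therefore at least $\frac12\sum_{q<P}2^{P-1-q}2^q=\frac14LP$. ∎

Exact online convolution thus has complexity $\Theta(L\log L)$. By the Fact, a convolution with a known input costs $o(L\log L)$. Generation is therefore asymptotically more expensive for the mixer than a forward pass.

## 6 Conclusion and Further Work

Sharing transforms between tile sizes reduces exact LCSM inference to $O(L\log L)$ operations per channel, which is optimal up to a constant factor. The algorithm retains linear memory and across-layer parallelism.

It remains open whether the optimal bound can be reached with the ordinary FFT alone, or with a numerically stable algorithm. It would also be useful to find mixers that satisfy P.3 with small constants, since Theorem 5(a) would apply to them directly.

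## A Extension to Data-Dependent Filters

Our bound includes the preprocessing of the filter, so the standard reduction from relaxed to semi-relaxed multiplication applies (see van der Hoeven, 2007).

**Corollary 7.** *Suppose both $y_t$ and $\rho_t$ are revealed only after $z_{t-1}$ has been returned. Then $z_0,\dots,z_{L-1}$ can be computed exactly in $O(L\log L)$ operations, and this is optimal.*

*Proof.* Compute $z_0$ directly. For $n=1,2,4,\dots,L/2$ and $n\le t<2n$,

$$z_t=\sum_{\substack{i+j=t\\ i,j<n}}y_i\rho_j+\sum_{i=n}^ty_i\rho_{t-i}+\sum_{j=n}^t\rho_jy_{t-j}.$$

At time $n$, one ordinary convolution gives the first sum for all these $t$. The second and third sums are instances of (2) of length $n$, with the known filters $\rho_{[0,n)}$ and $y_{[0,n)}$. By Theorem 5, this phase costs $O(n\log(2n))$. Summing over $n$ gives the upper bound. The lower bound follows from Theorem 6. ∎

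## B Proofs

### B.1 Proof of Lemma 1

We sum the product of the three lifts over all solutions of (3). The result is a rational function of $\eta$, which we expand at $0$ and at $\infty$.

**Step 1: sums over solutions.** Let $\theta_1,\dots,\theta_h$ be indeterminates, and put $x_0=1$. Define an operator $\mathrm{tr}_i$, linear over all variables other than $x_i$, by

$$\mathrm{tr}_i(x_i^n)=\begin{cases}m_i\big((1-\theta_i)x_{i-1}+\theta_i\big)^{n/m_i}&\text{if }m_i\mid n,\\0&\text{otherwise.}\end{cases}$$

For an exponent vector $e$ with $0\le e_i\le6m_i-3$, let

$$T_e(\theta)=\mathrm{tr}_1\cdots\mathrm{tr}_h(x^e)\in\mathbb C[\theta_1,\dots,\theta_h].$$

We claim that $T_e$ has degree at most $6$ in each $\theta_i$. By downward induction on $i$, the polynomial to which $\mathrm{tr}_i$ is applied has degree at most $6m_i+3$ in $x_i$. Indeed, this bound is less than $7m_i$, because $m_i\ge4$. So $\mathrm{tr}_i$ produces powers $n/m_i\le6$, and the degree in $x_{i-1}$ becomes at most $6m_{i-1}+3$. The variable $\theta_i$ is introduced only by $\mathrm{tr}_i$, which proves the claim.

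Now give the $\theta_i$ values in a commutative $\mathbb C$-algebra. Call points $p(\omega)$, indexed by $\omega\in\prod_i\mu_{m_i}$, a *solution family* if $p_0=1$ and

$$p_i=\omega_i\,r_i(\omega_1,\dots,\omega_{i-1}),\qquad p_i^{m_i}=(1-\theta_i)p_{i-1}+\theta_i$$

for some functions $r_i$. The sum $\sum_{\omega_i}(\omega_ir_i)^n$ is $m_ir_i^n$ if $m_i\mid n$, and zero otherwise. Summing over $\omega_h$, then $\omega_{h-1}$, and so on, gives

$$\sum_\omega p(\omega)^e=T_e(\theta).\tag{8}$$

**Step 2: a rational function of small degree.** Let $F,F',F''$ be the lifts (4) of $f,f',f''$. Represent their coefficients by polynomials of degree less than $W$ in $\eta$, and multiply them in $\mathbb C[\eta][x_1,\dots,x_h]$ without reduction:

$$FF'F''=\sum_eH_e(\eta)\,x^e.$$

Here $e_i\le6m_i-3$ and $\deg H_e\le3(W-1)$. Define

$$\theta_i(\eta)=\frac{\eta^{d_i}}{1+\eta^{d_i}},\qquad T(\eta)=\sum_eH_e(\eta)\,T_e(\theta(\eta)),\qquad Q(\eta)=\prod_{i=1}^h(1+\eta^{d_i})^6.$$

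By Step 1, $Z=QT$ is a polynomial of degree at most

$$\kappa=3(W-1)+6\sum_{i=1}^hd_i<9W.\tag{9}$$

**Step 3: expansion at $0$.** We first construct a solution family in $\Delta$ for the values $\theta_i(\eta)$. If $p_{i-1}$ is a unit, then

$$(1-\theta_i)p_{i-1}+\theta_i=\frac{p_{i-1}+\eta^{d_i}}{1+\eta^{d_i}}=\frac{p_{i-1}}{u_i(p_{i-1})}$$

is a nonzero complex number times an element of $1+\eta\Delta$. It has an $m_i$-th root, again a unit, which we take as $r_i$.

At each point of this family, define

$$Y_0=1,\qquad Y_i=\big(Y_{i-1}\,u_i(p_{i-1})\big)^{1/m_i},\qquad X_i=p_iY_i.$$

Then $X_0=1$ and $X_i^{m_i}=p_{i-1}Y_{i-1}=X_{i-1}$. Writing $X=X_h$, we get $X_i=X^{N_i}$ and $X^N=1$.

The only solutions of $X^N=1$ in $\Delta$ are the complex ones, because $(1+n)^N=1$ with $n$ nilpotent forces $\log(1+n)=0$. Also $p_i\equiv X^{N_i}\pmod\eta$, and different $\omega$ give points that differ modulo $\eta$. So $X$ takes each value in $\mu_N$ exactly once as $\omega$ varies.

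We have $Y_i=\prod_{j\le i}u_j(p_{j-1})^{1/(m_j\cdots m_i)}$ and $\alpha_j=\sum_{i\ge j}k_i/(m_j\cdots m_i)$. Hence

$$X^{t(k)}=\prod_ip_i^{k_i}Y_i^{k_i}=\prod_ip_i^{k_i}\,u_i(p_{i-1})^{\alpha_i}.$$

By (4), $F(p)=\sum_tf_tX^{t+t_0}$, and likewise for $F'$ and $F''$. Equation (8) now gives

$$T\equiv\sum_\omega F(p)F'(p)F''(p)=N\sum_{t+t'+t''+3t_0\equiv0\ (\mathrm{mod}\ N)}f_tf'_{t'}f''_{t''}\pmod{\eta^W}.\tag{10}$$

**Step 4: expansion at $\infty$.** We have $\theta_i(1/\varepsilon)=1/(1+\varepsilon^{d_i})$, and for this value $(1-\theta_i)x+\theta_i=v_i(x)$. So the points $\xi(\omega)$ of (5) form a solution family in $\Pi$.

Let $\hat F\in\mathbb C[\varepsilon][x_1,\dots,x_h]$ be obtained from $F$ by replacing each $\eta^r$ with $\varepsilon^{W-1-r}$. Define $\hat F'$ and $\hat F''$ in the same way. The coefficient of $x^e$ in $\hat F\hat F'\hat F''$ is $\varepsilon^{3(W-1)}H_e(1/\varepsilon)$. Also $\varepsilon^{\deg Q}Q(1/\varepsilon)=Q(\varepsilon)$. Therefore (8) gives, in $\Pi$,

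$$\varepsilon^\kappa Z(1/\varepsilon)=Q(\varepsilon)\,\Psi,\qquad\text{where}\quad\Psi=\sum_\omega\hat F(\xi(\omega))\,\hat F'(\xi(\omega))\,\hat F''(\xi(\omega)).$$

By (9), the left side is a polynomial of degree less than $9W$, so none of its coefficients is lost in $\Pi$. From $\Psi$ we can thus recover $Z$, by multiplying by $Q(\varepsilon)$ and reversing the first $\kappa+1$ coefficients. From $Z$ we get $[\eta^{W-1}]T=[\eta^{W-1}](Z/Q)$. These operations are linear and depend only on $h$. They define a linear functional $\psi:\Pi\to\mathbb C$ with

$$[\eta^{W-1}]\,T=\psi(\Psi).\tag{11}$$

**Step 5: pointwise products.** Let $g_\omega\in\mathbb C[\varepsilon]$ be the representative of $\hat F(\xi(\omega))$ of degree less than $9W$. Define $g'_\omega$ and $g''_\omega$ similarly. By the definition of $\beta_\zeta$,

$$g_\omega(\zeta)=\beta_\zeta(F(\xi(\omega)))=\mathrm{Enc}_m(f)_{\zeta,\omega}.$$

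A polynomial $g$ of degree less than $27W$ is determined linearly by its values on $\mu_{27W}$. So there are constants $\gamma_\zeta$ such that $\psi(g\bmod\varepsilon^{9W})=\sum_\zeta\gamma_\zeta\,g(\zeta)$ for all such $g$. Apply this to $g=\sum_\omega g_\omega g'_\omega g''_\omega$, and combine it with (10) and (11). ∎

### B.2 Proof of Lemma 3

Let $\mathcal R_i\subseteq\mathcal R$ be the subalgebra generated by $\eta^{d_i}$ and $\varepsilon^{d_i}$. It has a basis of $9w_i^2$ monomials, and $\mathcal R_{i-1}\subseteq\mathcal R_i$. We will see that processing digits $i,\dots,1$ only multiplies intermediate values $\varphi\in\mathcal R$ by elements of $\mathcal R_i$. For each $\zeta$ it is therefore enough to store the numbers $\beta_\zeta(\chi\varphi)$, with $\chi$ in this basis.

**Step 1: partial encodings.** Let $n_i=w_0+\dots+w_i$, so that $n_0=1$. Take $f\in\Delta^{N_i}$, indexed lexicographically by $k=(k_{i+1},\dots,k_h)$, and take $\omega=(\omega_{i+1},\dots,\omega_h)$. Start the recursion (5) at an indeterminate: let $\xi_i=x$, and $\xi_j=\omega_jv_j(\xi_{j-1})^{1/m_j}$ for $j>i$. These are units of $\mathcal R[x,x^{-1}]$. Define

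$$\Phi_i^{f,\omega}(x,\sigma)=\sum_kf_k\exp(\sigma\alpha_{i+1})\prod_{j>i}\xi_j^{k_j}\,u_j(\xi_{j-1})^{\alpha_j}\ \in\ \mathcal R[x,x^{-1}][\sigma]/(\sigma^{n_i}).$$

This expression involves only $m_{i+1},\dots,m_h$. At the two ends, $\Phi_h^f=f_0$ and $\Phi_0^{f,\omega}(1,0)=F(\xi(\omega))$.

**Step 2: adding a digit.** Let $f\in\Delta^{N_{i-1}}$ have consecutive blocks $f^{(a)}$, indexed by the digit $a=k_i\in[m_i,2m_i)$. Put

$$\xi=\omega_i\,v_i(x)^{1/m_i},\qquad\sigma'=\frac{\sigma+\log u_i(x)}{m_i}.$$

In the ring containing $\Phi_{i-1}$ we have $\sigma^{n_{i-1}}=0$. We also have $(\log u_i(x))^{w_i}=0$, since $\eta^{d_i}$ divides $\log u_i(x)$. Hence $(\sigma')^{n_i}=0$. As $\xi$ is a unit, the substitution $(x,\sigma)\mapsto(\xi,\sigma')$ is a well-defined ring homomorphism.

From $\alpha_i=(a+\alpha_{i+1})/m_i$ we get

$$\exp(\sigma\alpha_i)\,u_i(x)^{\alpha_i}=\exp(a\sigma')\exp(\alpha_{i+1}\sigma'),$$

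and therefore

$$\Phi_{i-1}^{f,(\omega_i,\omega)}(x,\sigma)=\sum_a\xi^a\exp(a\sigma')\,\Phi_i^{f^{(a)},\omega}(\xi,\sigma').$$

Write $\Phi_i^{f^{(a)},\omega}=\sum_{j,n}\varphi^{(a)}_{j,n}x^j\sigma^n$ with $\varphi^{(a)}_{j,n}\in\mathcal R$. The recurrence becomes

$$\Phi_{i-1}^{f,(\omega_i,\omega)}=\sum_{a,j,n}\omega_i^{a+j}\,G_{a,j,n}\,\varphi^{(a)}_{j,n},\qquad G_{a,j,n}=v_i(x)^{(a+j)/m_i}\exp(a\sigma')\,(\sigma')^n.\tag{12}$$

Each $G_{a,j,n}$ is independent of $f$, $\omega_i$ and $\omega$. It is a polynomial over $\mathbb C$ in

$$\sigma,\qquad\eta^{d_i},\qquad\varepsilon^{d_i},\qquad\eta^{d_i}/x,\qquad\varepsilon^{d_i}x.$$

So its coefficients, as a Laurent polynomial in $x$ and a polynomial in $\sigma$, lie in $\mathcal R_i$. Its exponents of $x$ lie strictly between $-w_i$ and $9w_i$. By (12), the same exponent range holds for $\Phi_{i-1}$. Thus, for every $i$, the exponents of $x$ in $\Phi_i$ lie strictly between $-w_{i+1}$ and $9w_{i+1}$. For $i=h$ this is trivial.

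**Step 3: the summaries.** Define $\mathrm{Sum}_i(f)$ to consist of the numbers

$$\beta_\zeta\big(\chi\cdot[x^j\sigma^n]\,\Phi_i^{f,\omega}\big),$$

where $\chi$ runs over the monomial basis of $\mathcal R_i$, $-w_{i+1}<j<9w_{i+1}$, and $0\le n<n_i$. There are $27WN_i$ pairs $(\zeta,\omega)$. Each contributes a vector of length

$$s_i\le9w_i^2\cdot10w_{i+1}\cdot n_i=O((i+1)^9).$$

For $i=h$, only the entries with $j=n=0$ can be nonzero. These are $27W\cdot9W^2$ linear forms in the $W$ coefficients of $f_0$, which proves item 2.

**Step 4: the cost of one digit.** Fix $\zeta$ and $\omega=(\omega_{i+1},\dots,\omega_h)$. In (12), extract a coefficient in $x$ and $\sigma$, multiply by a basis monomial $\chi'$ of $\mathcal R_{i-1}$, and apply $\beta_\zeta$. The product of $\chi'$ with a coefficient of $G_{a,j,n}$ lies in $\mathcal R_i$, so it is a fixed linear combination of the basis monomials $\chi$. By linearity of $\beta_\zeta$, the new summary vector at $(\zeta,\omega_i,\omega)$ equals

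$$\sum_{a,j}\omega_i^{a+j}\,\Gamma_{a,j}\,S^{(a)}_j.\tag{13}$$

Here $S^{(a)}_j$ is the part with exponent $j$ of the summary vector of $f^{(a)}$ at $(\zeta,\omega)$. The matrices $\Gamma_{a,j}$ have $s_{i-1}$ rows and do not depend on $f$, $\zeta$, $\omega_i$ or $\omega$. Together they have $m_is_is_{i-1}=O(m_i\,i^{18})$ entries.

To evaluate (13) for all $\omega_i\in\mu_{m_i}$, add each vector $\Gamma_{a,j}S^{(a)}_j$ to a bucket indexed by $(a+j)\bmod m_i$. Then apply $s_{i-1}$ DFTs of length $m_i$ across the buckets. This costs

$$O\big(m_i\,i^{18}+i^9\,m_i(\log m_i)^{1-\delta}\big).$$

Multiplying by the $27WN_i$ choices of $(\zeta,\omega)$ gives the bound for $A_i$ in item 3.

The DFT matrix is symmetric. So $A_i^\top$ applies the same DFTs, and then applies each $\Gamma_{a,j}^\top$ to its bucket, within the same bound.

Finally, at $i=0$, keeping the entries with $\chi=1$ and summing over $j$ gives $\beta_\zeta(\Phi_0^{f,\omega}(1,0))=\mathrm{Enc}_m(f)_{\zeta,\omega}$. This map and its transpose cost $O(WN)$. We include it in $A_1$ and in the definition of $\mathrm{Sum}_0$, which gives item 1. ∎
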